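# How Much of the Design Must Be Known? Lower Bounds for Transductive Priors via the Waist Inequality

Claude

*Autonomous unpublished manuscript*

## Abstract

Qian, Rakhlin and Zhivotovskiy obtain regret $O(d\log T)$ for linear prediction with squared loss, logistic loss and, on separable data, hinge loss. They need no bound on the design vectors or the comparator, provided that the set of design vectors is known in advance. We ask how far this proviso can be weakened. Our learner is told only $k$ real numbers, computed from the set by a continuous map of its choice.

For squared loss we find the exact threshold. Regret $O(d\log T)$ is attainable with $k=d(d-1)/2$, and with one number fewer every algorithm has regret linear in $T$. The recent dichotomy between $d=1$ and $d\ge2$ in ordinary online regression is the case $k=0$. For logistic and hinge loss, no number of measurements depending only on $d$ is enough. When $d\ge2$, the regret is $\Omega(\min\{T,d^2T/(k+1)\})$ for all $k$ and $d$ up to a constant fraction of $T$, even on separable data. For logistic regression with one feature and an intercept, the minimax regret is of exact order $T/(k+1)+\log T$. The proofs combine Gromov's waist inequality with an encoding of designs by the learner's errors.

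## 1 Introduction

In transductive online learning, the learner knows the multiset of design vectors $x_1,\dots,x_T\in\mathbb R^d$. The vectors arrive in an adversarial order, and each label is predicted before it is shown. Qian, Rakhlin and Zhivotovskiy (2024) turn this advance knowledge into priors for exponential weights, and so compete with every $\theta\in\mathbb R^d$ on every design.

Their priors use very different amounts of information. The sparse prior uses the $d$ column norms of the design matrix. The Gaussian prior for squared loss uses the $d(d+1)/2$ entries of the Gram matrix. The slab-experts for classification use the entire design. Could a better prior, or a different algorithm, use less? In particular, is there an analogue of the Gram matrix for logistic regression?

Counting bits does not distinguish these problems. For a mixable loss, $B$ bits of advice can be removed by aggregation at a cost of $O(B)$ in regret. Hence order $T$ bits are needed for both squared and logistic loss when $d\ge2$. Counting real numbers requires some regularity, since one real number can encode a whole design. As in the theory of nonlinear widths, we require only continuity.

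**Definition 1 (Summary).** A *design* is a tuple $X=(x_1,\dots,x_T)$ that spans $\mathbb R^d$. A *$k$-dimensional summary* is a continuous map $\Phi$ from designs to $\mathbb R^k$ that is invariant under permutations of the $T$ vectors. A *learner* predicts at round $t$ by an arbitrary function of $\Phi(X)$, the pairs $(x_i,y_i)_{i<t}$, and $x_t$.

Moments of any order, quantiles of projections and the outputs of permutation-invariant neural networks are all summaries. The case $k=0$ is ordinary online learning. The case $k=2dT+1$ is the full transductive model, because multisets embed continuously in that dimension (Dym and Gortler, 2022).

Let $V_k$ be the smallest worst-case regret against $\mathbb R^d$, over all $k$-dimensional summaries and all learners. For squared loss with $|y_t|\le1$ and fixed $d$, we show that

$$
V_k^{\rm sq}=\begin{cases}O(\log T),& k\ge d(d-1)/2,\\ \Omega(T),&k<d(d-1)/2.\end{cases}
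$$

For classification with $d\ge2$ and $T\ge C(k+d)$, we show that

$$
V_k^{\log},\ V_k^{\rm hinge}\ \ge\ c\,T\min\Big\{1,\frac{d^2}{k+1}\Big\}.
$$

> For squared loss, exactly $d$ of the numbers in the Gram matrix can be saved. For classification in a fixed dimension $d\ge 2$, logarithmic regret requires $\Omega(T/\log T)$ numbers, which is the size of the whole design up to a logarithmic factor.

### 1.1 Key contributions and structure of the paper

- Section 2 proves the threshold $d(d-1)/2$. It also shows that the sparsity bound of Qian et al. (2024, Section 2.1) holds, up to a constant factor, without any advance knowledge. Removing the condition number from that bound requires at least $(s-1)d-\binom s2$ numbers.
- Section 3 proves the lower bound for classification. It gives a matching upper bound for logistic regression with one feature and an intercept.
- Section 4 describes what remains open.
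- Appendix A shows that for $k\le d^2/18$, the squared-loss regret is at least an absolute constant times $T$.

### 1.2 Contextual review of related literature

Following Bartlett et al. (2015), Gaillard et al. (2019) showed that the Gram matrix suffices for regret $O(d\log T)$ under squared loss. They asked whether any advance knowledge is needed. The closest work to ours is that of Chen, Qian, Rakhlin and Zhivotovskiy (2026), who answered this question: with no advance knowledge, the regret is logarithmic for $d=1$ and linear for $d\ge2$. These results cover $k=d(d+1)/2$ and $k=0$. We know of no earlier linear lower bound against arbitrary summaries, even for $k=1$.

For classification, the two extremes were also understood. The lower bound for $k=0$ comes from the threshold example of Littlestone (1988); see Foster et al. (2018) for logistic loss. For a fully known design, Chardon, Pathak and Zhivotovskiy (2026) give sharp bounds on the logistic Shtarkov sum. Other intermediate models assume smoothed covariates (Chen et al., 2026), independent covariates (Wu and Szpankowski, 2026), or forecasts of future covariates (Raman, Xie and Zhou, 2025). Here the design remains adversarial, and we limit the size of its description.

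Several of our ideas come from elsewhere. Measuring information by continuous maps follows DeVore, Howard and Micchelli (1989). The waist inequality is due to Gromov (2003), and its transfer to the cube is due to Klartag (2017). Describing a sequence by a learner's mistakes is classical (Floyd and Warmuth, 1995; Ben-David, Pál and Shalev-Shwartz, 2009). Lemma 7 is a random covering argument in the style of Erdős and Rogers (1962).

Our threshold also has a geometric precedent. The number $d(d-1)/2$ is the dimension minus the rank of the symmetric space of positive definite matrices. Buyalo and Schroeder (2002) show that this difference governs continuous maps whose fibers grow subexponentially. We do not use their theorem.

**Notation.** We write $[n]=\{1,\dots,n\}$ and $e_1,\dots,e_d$ for the standard basis. The letters $c,C$ denote positive absolute constants. A *unit triangular* matrix is lower triangular with ones on the diagonal. A vector is *$s$-sparse* if it has at most $s$ nonzero coordinates. Diameters are in the $\ell_\infty$ norm. Learners are deterministic. Since the losses are convex, the regret lower bounds extend to the expected regret of randomized learners by Jensen's inequality.

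## 2 Linear Regression with a Summary of the Design

In this section $|y_t|\le1$, and the regret against $\theta$ is
$$\sum_{t=1}^T(y_t-\widehat y_t)^2-\sum_{t=1}^T(y_t-\langle x_t,\theta\rangle)^2.$$
For labels bounded by $m$, all bounds are multiplied by $m^2$.

**Theorem 2.** *Let $T\ge d\ge1$.*

1. *If $k\ge\binom d2$, then $V_k^{\rm sq}\le Cd\log(2T)$.*
2. *If $k<\binom d2$, then $V_k^{\rm sq}\ge cT/d^{11}$.*
3. *If $d\ge2$, $k\le d^2/18$ and $T\ge Cd^2$, then $V_k^{\rm sq}\ge cT$.*

The lower bounds allow the summary to depend on the design in any continuous way. It need not be a function of the Gram matrix. Part 3 is optimal up to a constant, because predicting zero has regret at most $T$. We prove parts 1 and 2 here and part 3 in Appendix A.

### 2.1 The scales of the coordinates need not be known

The next proposition extends the one-dimensional upper bound of Chen et al. (2026). It is related to the coordinatewise scale-invariant learning of Kotłowski (2017).

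**Proposition 3.** *For each $s\in[d]$, there is a learner using no summary with the following property. On every sequence, for every integer $H\ge1$ and every $s$-sparse $\theta$ with $\max_{t,j}|\theta_jx_{t,j}|\le H$, its regret against $\theta$ is at most $Cs\log(2dTH)$.*

**Proof.** Put $\varepsilon=1/(sT)$. An expert of order $H$ is a set of at most $s$ triples $(j,\tau,g)$, where $j\in[d]$, $\tau\in[T]$, and $g\in[-H,H]$ is a multiple of $\varepsilon^2/H$. At round $t$ it predicts
$$
\sum_{(j,\tau,g):\ \tau\le t,\ x_{\tau,j}\ne0}g\,\frac{x_{t,j}}{x_{\tau,j}},
$$
clipped to $[-1,1]$. There are $M_H\le(4d^3T^3H^2)^s$ experts of order $H$. Give each the prior weight $1/(H(H+1)M_H)$. The aggregating algorithm (Vovk, 2001) has regret at most $2\log(1/\pi)$ against an expert of weight $\pi$.

Fix $\theta$ and $H$. For each $j$, let $\tau$ be the first round with $|\theta_jx_{\tau,j}|\ge\varepsilon$. If such a round exists, include a triple $(j,\tau,g)$ with $|g-\theta_jx_{\tau,j}|\le\varepsilon^2/H$. Before round $\tau$, or always if it does not exist, omitting coordinate $j$ causes an error of at most $\varepsilon$. From round $\tau$ on, we have $|x_{t,j}/x_{\tau,j}|\le H/\varepsilon$, so the error is again at most $\varepsilon$.

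Thus the unclipped prediction is always within $1/T$ of $\langle x_t,\theta\rangle$. The clipped loss is $4$-Lipschitz and does not exceed the unclipped loss. This expert therefore has regret at most $4$ against $\theta$. ∎

**Proof of Theorem 2, part 1.** Factor the Gram matrix as $\sum_tx_tx_t^\top=L\Delta L^\top$, with $L$ unit triangular and $\Delta$ diagonal. This factorization is unique and continuous on positive definite matrices. The summary consists of the $\binom d2$ entries of $L$ below the diagonal.

The learner replaces $x_t$ by $z_t=L^{-1}x_t$. This leaves the class of linear predictors unchanged and makes the Gram matrix diagonal. The least squares solution $\beta$ in the new coordinates satisfies
$$
\sum_{t,j}\beta_j^2z_{t,j}^2=\sum_t\langle z_t,\beta\rangle^2\le\sum_ty_t^2\le T.
$$
Apply Proposition 3 with $s=d\le T$ and $H=\lceil\sqrt T\rceil$. ∎

### 2.2 Large fibers and short descriptions

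All our lower bounds follow one plan. We construct a continuous family of designs indexed by a cube. The summary must be constant on a large subset of the cube. A learner with small regret would give a short description of each point in that subset, and there are too few short descriptions.

We use the following theorem of Gromov (2003); see Klartag (2017, Theorem 1.1). Let $\mu_n$ be the standard Gaussian measure on $\mathbb R^n$, and let $B^n$ be the Euclidean unit ball. *If $1\le k\le N$ and $g:\mathbb R^N\to\mathbb R^k$ is continuous, then some $\xi\in\mathbb R^k$ satisfies*
$$
\mu_N\big(g^{-1}(\xi)+\rho B^N\big)\ge\mu_k(\rho B^k)\qquad\text{for all }\rho>0. \tag{1}
$$

**Lemma 4.** *Let $0\le k<N$, let $0<\varepsilon\le1$, and let $f:[0,1]^N\to\mathbb R^k$ be continuous. Some fiber $F=f^{-1}(\xi)$ cannot be covered by fewer than $20^{-N}\varepsilon^{-(N-k)}$ sets of diameter at most $\varepsilon$.*

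**Proof.** For $k=0$, compare volumes. Otherwise, let $\Psi$ apply the Gaussian distribution function to each coordinate. This map is $1$-Lipschitz and sends $\mu_N$ to the uniform measure on the cube. Applying (1) to $f\circ\Psi$ gives a fiber $F$ with
$$
\operatorname{vol}\big(F+\varepsilon\sqrt N B^N\big)\ge\mu_k\big([-\varepsilon,\varepsilon]^k\big)\ge(0.45\,\varepsilon)^k.
$$
If $M$ sets of diameter at most $\varepsilon$ cover $F$, then $M$ Euclidean balls of radius $2\varepsilon\sqrt N$ cover this neighborhood. Each ball has volume at most $(2\varepsilon\sqrt{2\pi e})^N\le(9\varepsilon)^N$. Dividing gives the bound. ∎

To obtain short descriptions, we ask the learner about design vectors and present only those on which it is wrong. Fix a design $X$, a vector $\theta$ with $|\langle x,\theta\rangle|\le1$ for all $x\in X$, and $\delta>0$ such that $1/\delta$ is an integer. Start with an empty history. A *query* at $x\in X$ computes the prediction that the learner would make, given $\Phi(X)$ and the history, if $x$ came next.

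- If this prediction is within $\delta$ of $\langle x,\theta\rangle$, it is the *answer*, and the history is unchanged.
- Otherwise we make a *correction*. The answer is a multiple $y$ of $\delta/2$ nearest to $\langle x,\theta\rangle$, and $(x,y)$ is appended to the history.

Every answer is within $\delta$ of $\langle x,\theta\rangle$. The answers are determined by $\Phi(X)$, the queried vectors, and the positions and labels of the corrections.

**Lemma 5.** *Suppose that the learner's regret against $\theta$ is at most $R$ for every ordering and labeling of $X$. If each member of the multiset $X$ is queried at most once, there are at most $2R/\delta^2$ corrections.*

**Proof.** Present the final history, followed by the remaining members of $X$ with the exact labels $\langle x,\theta\rangle$. All labels lie in $[-1,1]$, and the summary is still $\Phi(X)$. On a corrected round, the learner loses at least $(3\delta/4)^2$ and $\theta$ loses at most $(\delta/4)^2$. The difference is at least $\delta^2/2$. On every other round, $\theta$ loses nothing. ∎

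### 2.3 The lower bound below the threshold

We prove a statement that also covers sparse comparators. Part 2 of Theorem 2 is the case $s=d$.

**Theorem 6.** *Let $2\le s\le d\le T$ and $k<(s-1)d-\binom s2$. For every $k$-dimensional summary and every learner, there is a sequence on which the regret against some $s$-sparse vector is at least $cT/d^{11}$.*

The main difficulty is that the design must vary continuously with the hidden parameters. A single vector with continuously varying coordinates could reveal those parameters to the learner. We therefore query only vectors from a fixed discrete set, and let these vectors enter and leave the design by shrinking to zero. The next lemma keeps the number of vectors needed polynomial in $d$.

**Lemma 7.** *Let $d\ge2$ and $q=4d$. There are an integer $r\le Cd^3\log d$ and sets $\Lambda_n\subseteq\mathbb Z^n$, for $1\le n<d$, such that for every unit triangular $A\in\mathbb R^{n\times n}$ and every $a\in\mathbb R^n$:*

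1. *some $z\in\Lambda_n$ satisfies $\|Az+a\|_\infty\le q-2$;*
2. *at most $r$ points $z\in\Lambda_n$ satisfy $\|Az+a\|_\infty<q$.*

**Proof.** Suppose that two distinct integer points satisfy $\|Az+a\|_\infty<q$. At the first coordinate where they differ, they differ by less than $2q$, because $A$ is unit triangular. They are therefore distinct modulo $2q$. So any union of $r$ residue classes modulo $2q$ has property 2.

Let $Z=\{z\in\mathbb Z^n:\|Az+a\|_\infty\le q-2\}$. Choosing the coordinates in order gives
$$|Z|\ge(2q-4)^n\ge\tfrac12(2q)^n.$$
Thus $Z$ meets at least half of the residue classes.

We now count the possible sets $Z\bmod 2q$. Integer row reduction gives an integer unit triangular matrix $Q$ such that all entries of $QA^{-1}$ lie in $[-1,1]$. Let $z_0$ be an integer vector nearest to $-QA^{-1}a$. Since
$$Qz=QA^{-1}(Az+a)-QA^{-1}a,$$
the set $Z'=QZ-z_0$ lies in the grid $\{-dq,\dots,dq\}^n$. This grid has $P=(2dq+1)^n$ points, and $Z'$ is cut from it by $2n$ halfspaces. By the Sauer–Shelah lemma, there are at most $(P+1)^{2n(n+1)}$ possibilities for $Z'$.

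The set $Z\bmod2q$ is determined by $Z'$ and by the residues of $Q^{-1}$ and $z_0$ modulo $2q$. It therefore has at most $\exp(Cd^3\log d)$ possible values. A list of $r$ independent uniform residue classes misses any given one with probability at most $2^{-r}$. For a suitable $r\le Cd^3\log d$, a union bound gives a list that meets them all. Take $\Lambda_n$ to be the union of the classes in this list. ∎

**Proof of Theorem 6.** Let $R$ be the learner's worst-case regret against $s$-sparse vectors. Take $q$ and $r$ from Lemma 7, and set
$$
\eta=\frac1{8d^2},\qquad \delta=\frac\eta{10},\qquad h=\Big\lfloor\frac{T-d}{rd^2}\Big\rfloor .
$$
We always have $R\ge1$. To see this, use the design $e_1,\dots,e_d,0,\dots,0$, choose $y_1\in\{\pm1\}$ against the first prediction, and set the other labels to zero. If $h<10d^2$, then $T\le Cd^7\log d$ and the theorem follows. Assume from now on that $h\ge10d^2$.

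*Step 1: the designs.* There are $N=(s-1)d-\binom s2$ pairs $(i,j)\in[d]^2$ with $0<i-j<s$. For $u\in[0,1]^N$, let $U(u)$ be the unit triangular matrix with entries $u_{ij}$ at these positions and zeros at the other off-diagonal positions. Put
$$
W(u)=DU(u)D^{-1},\qquad D=\operatorname{diag}(2^h,2^{2h},\dots,2^{dh}).
$$
The rows of $W(u)$ are $s$-sparse. They will be the comparators.

A *stage* is a pair $(j,\ell)$ with $1\le j<d$ and $0\le\ell\le hd$. There are at most $hd^2$ stages. The *candidates* of stage $(j,\ell)$ are the vectors
$$
x=2^{-\ell}e_j+\eta z,\qquad z\in\Lambda_{d-j},
$$
where $z$ occupies the last $d-j$ coordinates. The vector $W(u)x$ vanishes before coordinate $j$ and equals $2^{-\ell}$ at coordinate $j$. Define
$$
\nu_u(x)=\eta^{-1}\max_{i>j}|(W(u)x)_i|.
$$
This quantity has the form $\|Az+a\|_\infty$, where $A$ is the lower right block of $W(u)$. By Lemma 7, each stage has a candidate with $\nu_u(x)\le q-2$, and at most $r$ candidates with $\nu_u(x)<q$.

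Let $X(u)$ consist of:

- the vector $\min\{1,q-\nu_u(x)\}\,x$, for each stage and each of its candidates with $\nu_u(x)<q$;
- the $d$ columns of $W(u)^{-1}$;
- enough zero vectors to bring the total to $T$.

These vectors span $\mathbb R^d$, and each member $x$ of $X(u)$ satisfies $\|W(u)x\|_\infty\le1$. A candidate with $\nu_u(x)\le q-1$ belongs to $X(u)$ without rescaling.

By compactness, only finitely many candidates are used over the whole cube. Their weights are continuous in $u$ and vanish when they leave the design. So if $u'\to u$, the designs $X(u')$ can be ordered to converge to $X(u)$. Hence $u\mapsto\Phi(X(u))$ is continuous. Let $F$ be the fiber given by Lemma 4 with $\varepsilon=2^{-h}$.

*Step 2: the queries.* Process the stages in the order $j=d-1,\dots,1$, and for each $j$ in the order $\ell=hd,\dots,0$. Each $u\in F$ keeps $d$ histories, one for each row of $W(u)$. At each stage, one candidate is queried in all $d$ histories.

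Partition $F$ into *classes* according to the list of corrections made so far, recording the stage, row and label of each. The candidate queried will depend only on the class. Members of a class therefore share all queried vectors, histories and answers.

For $u,u'\in F$, write $U=U(u)$ and $U'=U(u')$, and let
$$
E=W(u')W(u)^{-1}-I=D(U'-U)U^{-1}D^{-1}.
$$
This matrix is strictly lower triangular. Denote its columns by $E_1,\dots,E_d$. We claim that just before stage $(j,\ell)$, any two members of a class satisfy
$$
\|E_i\|_\infty\le4\delta\quad(i>j),\qquad 2^{-\ell}\|E_j\|_\infty\le8\delta. \tag{2}
$$

For $j=d-1$, the first inequality holds because $E_d=0$. For $\ell=hd$, the second holds for all $u,u'$ and all $j$. Indeed, forward substitution shows that each column of $U^{-1}$ has $\ell_1$ norm at most $2^d$. Hence $2^{-hd}\|E_j\|_\infty\le2^{d-h}\le8\delta$.

Suppose that (2) holds, and let $x$ be a candidate of this stage with $\nu_u(x)\le q$. Expanding $W(u')x-W(u)x=EW(u)x$ in the columns of $E$ gives
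$$
\big\|W(u')x-W(u)x-2^{-\ell}E_j\big\|_\infty\le d\cdot\eta q\cdot4\delta=2\delta. \tag{3}
$$
Choose one member $u^0$ of the class and a candidate $x$ with $\nu_{u^0}(x)\le q-2$. By (2) and (3), every member $u'$ satisfies
$$\|W(u')x-W(u^0)x\|_\infty\le10\delta=\eta.$$
So $\nu_{u'}(x)\le q-1$, and $x$ belongs to the design of every member of the class. Query it in all $d$ histories.

Two members that remain in the same class receive the same answers. For them, $\|W(u')x-W(u)x\|_\infty\le2\delta$, and (3) gives
$$
2^{-\ell}\|E_j\|_\infty\le4\delta.
$$
If $\ell\ge1$, this is the second inequality in (2) for the next stage. If $\ell=0$, it extends the first inequality to column $j$. This completes the induction.

After the last stage, all entries of $E$ have absolute value at most $4\delta$ within a class. Since $U'-U=D^{-1}ED\,U$ and $E$ is strictly lower triangular, each final class has diameter at most $4d\delta\,2^{-h}\le2^{-h}$.

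*Step 3: counting.* We have $k<N\le d^2/2$ and $h\ge10d^2$. By Lemma 4, the number of final classes is at least $2^h20^{-N}\ge e^{h/2}$.

Each $u$ makes at most $hd^3$ queries. Different stages query different vectors, so Lemma 5 bounds its total number of corrections by $M=2dR/\delta^2$. A correction has $b=4/\delta+1$ possible labels. With $\alpha=1/(4bd^3)$, the number of final classes is at most
$$
\sum_{i\le M}\binom{hd^3}{i}b^i\le\alpha^{-M}(1+\alpha b)^{hd^3}\le\alpha^{-M}e^{h/4}.
$$
It follows that $M\log(1/\alpha)\ge h/4$. Therefore
$$
R\ge\frac{h\delta^2}{8d\log(4bd^3)}\ge\frac{cT}{d^{10}\log^2d},
$$
which implies the theorem. ∎

### 2.4 Sparse linear regression

View $X$ as a $T\times d$ matrix with columns $X^{(j)}$. The sparsity bound of Qian et al. (2024, Section 2.1) uses the column norms and involves
$$
\kappa_s=\inf_{v\ne0,\ \|v\|_0\le s}\frac{\|Xv\|_2}{\|v\|_2\max_j\|X^{(j)}\|_2}.
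$$
When $\kappa_s>0$ we have $s\le\min\{d,T\}$, and their bound is of order $s\log(2dT/\kappa_s)$.

**Corollary 8.** *A learner using no summary has regret at most $Cs\log(2dT/\kappa_s)$ against all $s$-sparse vectors, on every sequence with $\kappa_s>0$. If $s\ge3$ and $T\ge d\ge4$, every learner told only the column norms has worst-case regret at least $cT/d^{11}$ against $s$-sparse vectors.*

**Proof.** It suffices to consider comparators whose loss is at most that of the zero vector. These satisfy $\|X\theta\|_2\le2\sqrt T$, and hence $|\theta_jx_{t,j}|\le2\sqrt T/\kappa_s$. The first statement follows from Proposition 3. The second follows from Theorem 6, because $(s-1)d-\binom s2\ge2d-3>d$. ∎

Thus the column norms are not needed for the bound involving $\kappa_s$, and they do not suffice to remove $\kappa_s$.

## 3 Logistic Regression and Hinge Loss

Now $y_t\in\{\pm1\}$. A sequence is *separable* if some $\theta$ satisfies $y_t\langle x_t,\theta\rangle>0$ for all $t$. By scaling $\theta$, the infimum of the comparator's logistic or hinge loss on such a sequence is zero.

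A learner guesses $+1$ if it gives this label probability at least $1/2$, or if its score is nonnegative. Otherwise it guesses $-1$. A wrong guess costs at least $\log2$ in logistic loss and at least $1$ in normalized hinge loss. It is therefore enough to count mistakes.

**Theorem 9.** *Let $d\ge2$ and $T\ge\max\{2d,1200(k+1)\}$. For every $k$-dimensional summary and every learner, there is a separable sequence on which the learner makes at least*
$$
c\,T\min\Big\{1,\frac{d^2}{k+1}\Big\}
$$
*mistakes. The same lower bound holds for $V_k^{\log}$ and $V_k^{\rm hinge}$. For $d=2$, the proof uses only vectors with first coordinate $1$.*

In particular, knowing the Gram matrix still leaves regret $\Omega(T)$. For fixed $d$, so does knowing all moments up to any fixed order. Regret $O(d\log T)$ requires $k=\Omega(T/\log T)$ as $T\to\infty$.

The dependence on $T$ and $k$ cannot be improved in the simplest model to which the theorem applies.

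**Theorem 10.** *Consider logistic regression with designs restricted to $x_t=(1,z_t)$, $z_t\in\mathbb R$, and with arbitrary labels. For all $T\ge2$ and $k\ge0$, the minimax regret with a $k$-dimensional summary is, up to absolute constants,*
$$
\frac T{k+1}+\log T.
$$

### 3.1 A continuous path through all binary searches

Fix $h\ge1$. For $u\in[0,1]$, let $v=\min\{\lfloor2^hu\rfloor,2^h-1\}$. Let $b_1,\dots,b_h$ be the binary digits of $v$, most significant first, and put $\bar u=(v+\frac12)2^{-h}$. We call $b_1,\dots,b_h$ the digits of $u$.

The points visited by a binary search for $\bar u$ are discontinuous functions of $u$. We make them continuous by moving one point at a time.

**Lemma 11.** *There are continuous functions $g_1,\dots,g_h:[0,1]\to[0,1]$, and a pair $(\lambda,\tau)\in[h]^2$ for each $u$, with the following properties. For every $\ell$, we have $|\bar u-g_\ell(u)|\le3\cdot2^{-\ell}$. For every $\ell\ne\tau$:*

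1. *$g_\ell(u)$ is determined by $(\lambda,\tau)$ and $b_1,\dots,b_{\ell-1}$;*
2. *$\bar u\ne g_\ell(u)$, and $b_\ell$ is determined by $\lambda$ and the sign of $\bar u-g_\ell(u)$.*

**Proof.** Let
$$p_\ell(v)=\sum_{i<\ell}b_i2^{-i}+2^{-\ell},$$
and set $p_\ell(2^h)=p_\ell(2^h-1)$. Then $|\bar u-p_\ell(v)|\le2^{-\ell}$, and $b_\ell=1$ exactly when $\bar u>p_\ell(v)$. Let $\lambda$ be the position of the last zero digit of $v$, with $\lambda=h$ if there is none. Binary addition gives
$$
p_\ell(v+1)=p_\ell(v)+2^{1-\ell}\mathbf 1(\ell>\lambda).
$$

Split $[v2^{-h},(v+1)2^{-h}]$ into $h$ equal pieces. Let $g_\ell$ equal $p_\ell(v)$ before piece $\ell$, equal $p_\ell(v+1)$ after it, and be linear on it. These functions are continuous and satisfy the distance bound.

Let $\tau$ index a piece containing $u$. For $\ell\ne\tau$,
$$
g_\ell(u)=p_\ell(v)+2^{1-\ell}\mathbf 1(\lambda<\ell<\tau).
$$
This proves property 1. The right side is a multiple of $2^{-h}$, so it differs from $\bar u$. If $\ell\le\lambda$, it equals $p_\ell(v)$, and the sign gives $b_\ell$. If $\ell>\lambda$, then $b_\ell=1$. ∎

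### 3.2 The lower bound

The factor $d^2$ has two sources. Each design vector takes part in about $d/2$ binary searches, and each comparator conducts about $d/2$ searches.

**Proof of Theorem 9.** Put $K=k+1$ and
$$
n=\min\{\lfloor d/2\rfloor,\lceil\sqrt K\rceil\},\qquad r=\lceil2K/n^2\rceil,\qquad N=rn^2,\qquad h=\Big\lfloor\frac T{2rn}\Big\rfloor.
$$
Since $n^2\le4K$, we have $2K\le N\le6K$. The assumption $T\ge1200K$ then gives $h\ge100n$.

Index the coordinates of $u\in[0,1]^N$ by $(a,i,j)\in[r]\times[n]\times[n]$. For $\ell\in[h]$, define
$$
x_{a,j,\ell}=e_j+\sum_{i=1}^ng_\ell(u_{aij})\,e_{n+i},\qquad
\theta_{a,i}=\sum_{j=1}^n\bar u_{aij}\,e_j-e_{n+i}.
$$
Then
$$
\langle x_{a,j,\ell},\theta_{a,i}\rangle=\bar u_{aij}-g_\ell(u_{aij}). \tag{4}
$$
The design $X(u)$ consists of these $rnh\le T/2$ vectors $x_{a,j,\ell}$, the $d$ vectors $e_1,e_1+e_2,\dots,e_1+e_d$, and further copies of $e_1$. It spans $\mathbb R^d$ and is continuous in $u$. Apply Lemma 4 to $u\mapsto\Phi(X(u))$. Since $N-k\ge N/2$, some fiber $F$ cannot be covered by fewer than
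$$
2^{N(h/2-5)} \tag{5}
$$
sets of diameter $2^{-h}$.

Suppose that the learner makes at most $nh/100$ mistakes on every separable sequence. Fix $u\in F$. Call a triple $(a,j,\ell)$ *moving* if $\ell$ is the index $\tau$ of $u_{aij}$ for some $i$. There are at most $N$ moving triples.

For each $(a,i)$, run a copy of the learner on the nonmoving vectors $x_{a,j,\ell}$, in lexicographic order of $(j,\ell)$. Label them by the sign of (4), which is nonzero by Lemma 11. This run extends to a separable sequence on all of $X(u)$. Indeed, all design vectors are nonzero, so a small perturbation of $\theta_{a,i}$ is orthogonal to none of them and preserves the labels already used. Each copy therefore makes at most $nh/100$ mistakes. Together, the copies make at most $Nh/100$ mistakes among at most $Nh$ predictions.

Describe $u$ by:

- the pairs $(\lambda,\tau)$ of all $N$ coordinates;
- the $\ell$-th digits of $u_{a1j},\dots,u_{anj}$, for each moving triple $(a,j,\ell)$;
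- the positions of all mistakes.

This description determines every digit of $u$. To recover them, process the triples in lexicographic order. At a moving triple, the next digits are given. At any other triple, property 1 of Lemma 11 determines $x_{a,j,\ell}$. The summary is constant on $F$, so we can compute each copy's guess. The list of mistakes gives the labels, and property 2 gives the next digits.

Points with the same description thus form a set of diameter at most $2^{-h}$. The binary entropy of $1/100$ is less than $0.09$ bits, so the number of descriptions is at most
$$
2^{N(2\log_2h+n+0.09h)}.
$$
For $h\ge100n$, this is smaller than (5), a contradiction. Hence some separable sequence causes more than
$$
\frac{nh}{100}\ge\frac T{400r}\ge\frac{Tn^2}{2400K}
$$
mistakes. Finally, $n^2\ge\min\{d^2/9,K\}$. ∎

### 3.3 Slab-experts from quantiles

For the upper bound, we use a version of the slab-experts of Qian et al. (2024) in which the slab ends at reported quantiles.

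**Proof of Theorem 10.** On the fixed design $z_t=t$, binary search forces $\lfloor\log_2(T+1)\rfloor$ mistakes on a separable sequence, whatever the summary. Theorem 9 gives the term $T/(k+1)$ when $T\ge1200(k+1)$. Otherwise that term is bounded by a constant. This proves the lower bound.

For the upper bound, we may assume that $k\le T$. Report the order statistics
$$q_i=z_{(\lceil iT/(k+1)\rceil)},\qquad i\in[k].$$
They form a summary. Each open interval in the complement of $\{q_1,\dots,q_k\}$ contains at most $T/(k+1)$ design points.

It suffices to compete with functions $f(z)=\theta_1+\theta_2z$ whose total loss is at most $T\log2$. For such an $f$, every point with $|f(z_t)|>T$ has label $\operatorname{sign}f(z_t)$. Give $q_i$ the type $-$, $0$ or $+$ according as $f(q_i)<-T$, $|f(q_i)|\le T$ or $f(q_i)>T$. Since $f$ is monotone, there are at most $2(k+1)^2$ patterns of types.

An expert specifies this pattern. It also specifies the values of $f$ at the first and last quantiles of type $0$, if there are any, rounded to multiples of $1/T$. It predicts as follows:

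- on the convex hull of the quantiles of type $0$, it applies the sigmoid to the linear interpolation of the two rounded values;
- on the convex hull of the quantiles of type $+$, or of type $-$, it gives that label probability one;
- elsewhere, it predicts $1/2$.

The logistic loss is $1$-Lipschitz in the score, so the first rule contributes at most $1$ to the regret against $f$. The second rule incurs no loss. The third applies on at most four of the open intervals and contributes at most $4T\log2/(k+1)$. There are at most $2(k+1)^2(2T^2+1)^2$ experts, so their uniform Bayesian mixture adds $O(\log T)$. ∎

## 4 Directions of Future Research

- We have not optimized the factor $d^{-11}$. For $d^2/18<k<\binom d2$, the dependence of $V_k^{\rm sq}/T$ on $d$ and $k$ remains open.
- For classification with general designs, we have no upper bound matching $d^2T/k$. The obstacle is to construct something like an $\varepsilon$-net that varies continuously with the design.
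- The learner attaining the threshold aggregates $T^{O(d)}$ relevant experts. It would be useful to attain it in polynomial time.
- The lower bounds concern a fixed continuous summary of the unordered design. They do not cover randomized summaries, summaries of the ordered sequence, or adaptively chosen measurements. Adaptive continuous measurements are known to be far more powerful for recovering a vector (Krieg, Novak and Ullrich, 2024).

## References

P. Bartlett, W. Koolen, A. Malek, E. Takimoto and M. Warmuth. Minimax fixed-design linear regression. *COLT*, 2015.

S. Ben-David, D. Pál and S. Shalev-Shwartz. Agnostic online learning. *COLT*, 2009.

S. Buyalo and V. Schroeder. Hyperbolic rank and subexponential corank of metric spaces. *Geometric and Functional Analysis*, 2002.

H. Chardon, R. Pathak and N. Zhivotovskiy. Beyond modern asymptotics for log-likelihood ratios in logistic regression. arXiv:2608.02507, 2026.

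F. Chen, J. Qian, A. Rakhlin and N. Zhivotovskiy. Self-normalized martingales and uniform regret bounds for linear regression. arXiv:2605.01628, 2026.

R. DeVore, R. Howard and C. Micchelli. Optimal nonlinear approximation. *Manuscripta Mathematica*, 1989.

N. Dym and S. Gortler. Low dimensional invariant embeddings for universal geometric learning. arXiv preprint, 2022.

P. Erdős and C. A. Rogers. Covering space with convex bodies. *Acta Arithmetica*, 1962.

S. Floyd and M. Warmuth. Sample compression, learnability, and the Vapnik–Chervonenkis dimension. *Machine Learning*, 1995.

D. Foster, S. Kale, H. Luo, M. Mohri and K. Sridharan. Logistic regression: the importance of being improper. *COLT*, 2018.

P. Gaillard, S. Gerchinovitz, M. Huard and G. Stoltz. Uniform regret bounds over $\mathbb R^d$ for the sequential linear regression problem with the square loss. *ALT*, 2019.

M. Gromov. Isoperimetry of waists and concentration of maps. *Geometric and Functional Analysis*, 2003.

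B. Klartag. Convex geometry and waist inequalities. *Geometric and Functional Analysis*, 2017. arXiv:1608.04121.

W. Kotłowski. Scale-invariant unconstrained online learning. *ALT*, 2017.

D. Krieg, E. Novak and M. Ullrich. How many continuous measurements are needed to learn a vector? arXiv preprint, 2024.

N. Littlestone. Learning quickly when irrelevant attributes abound: a new linear-threshold algorithm. *Machine Learning*, 1988.

J. Qian, A. Rakhlin and N. Zhivotovskiy. Refined risk bounds for unbounded losses via transductive priors. arXiv preprint, October 2024.

V. Raman, S. Xie and S. Zhou. Transductive and learning-augmented online regression. arXiv:2510.03917, 2025.

V. Vovk. Competitive on-line statistics. *International Statistical Review*, 2001.

C. Wu and W. Szpankowski. Tight stochastic sequential covers for general VC classes with unknown i.i.d. features. arXiv:2611.00788, 2026.

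## Appendix A. An Absolute Constant for Squared Loss

**Proof of Theorem 2, part 3.** We use the vectors of Section 3.2 with $r=1$ and $n=\lfloor d/2\rfloor$, and drop the index $a$. Then $N=n^2\ge d^2/9\ge2k$. Let $h$ be the largest multiple of $10$ with $nh\le T-d$. If $C$ is large enough, the assumption $T\ge Cd^2$ gives $h\ge100n$ and $nh\ge T/2$.

The design consists of the vectors $2^{\ell-2}x_{j,\ell}$, the standard basis, and zero vectors. By (4) and Lemma 11, every $\theta_i$ takes values in $[-1,1]$ on this design. As before, some fiber $F$ satisfies the covering bound (5).

Put $\delta=2^{-12}$. For $u\in F$, keep one history for each $\theta_i$, as in Section 2.2. Process the pairs $(j,\ell)$ with $\ell\in\{1,11,\dots,h-9\}$ in lexicographic order. If the pair is not moving, query $2^{\ell-2}x_{j,\ell}$ in every history. There are at most $Nh/10$ queries.

Suppose that the pairs $(\lambda,\tau)$ and the digits before position $\ell$ in $u_{1j},\dots,u_{nj}$ are known. Then the queried vector is known. Let $B$ be the integer whose binary digits are the digits $b_\ell,\dots,b_{\ell+9}$ of $u_{ij}$. By (4), the value of $\theta_i$ at the queried vector is a known number plus $2^{-11}(B+\phi)$, where $0<\phi<1$. An answer with error at most $\delta$ leaves at most two possibilities for $B$.

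All digits of $u$ are therefore determined by:

- the pairs $(\lambda,\tau)$;
- $10n$ digits for each of the at most $N$ moving pairs;
- one bit for each query;
- the positions and labels of the corrections, with at most $15$ bits per label.

Suppose that for every $u\in F$, each history has at most $nh/1000$ corrections. There are then at most $Nh/1000$ corrections in total, and the binary logarithm of the number of descriptions is at most
$$
N\big(2\log_2h+10n+0.1h+0.009h+0.015h\big)<N(h/2-5).
$$
Here we used $h\ge100n$. This contradicts (5), so some history has more than $nh/1000$ corrections. By Lemma 5, the worst-case regret is at least $nh\delta^2/2000\ge cT$. ∎
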